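\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\solve}{\textnormal{\textsc{Solve}}}
\newcommand{\atr}{\textnormal{\textsc{Attr}}}
\newcommand{\reach}{\textnormal{\textsc{Reach}}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\player}{\wp}
\newcommand{\opp}{{\bar\wp}}

\title{Solving Parity Games Recursively in Quasipolynomial Time:\\ A Short Proof via Minimal Dominions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehtinen, Parys, Schewe, and Wojtczak showed that a variant of Zielonka's algorithm solves parity games with $n$ vertices, $m$ edges, no self-loops, and priorities in $\{1,\dots,d\}$ in time
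$\Oo\bigl(m\cdot n^{4.9+2\log(1+\frac{d}{2\log n})}\bigr)$ and with $\Oo(m+n\log n)$ words of memory.
We give a short proof of this theorem, for the same algorithm and the same bounds.
The hard part of the correctness argument comes down to a single choice: among the dominions that the first recursive call fails to remove completely, take a minimal one.

\medskip\noindent
\emph{Keywords:} parity games, recursive algorithms, dominions.
\end{abstract}

\section{Introduction}

In a parity game, two players, Even and Odd, move a token forever around a finite graph whose vertices carry integer priorities.
The parity of the largest priority that keeps recurring decides who wins.
Finding the winner is the algorithmic core of model checking for the modal $\mu$-calculus~\cite{EJS01}.

The classical recursive solution, due to McNaughton~\cite{McN93} and Zielonka~\cite{Zie98}, takes exponential time in the worst case.
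Calude et al.~\cite{CJKLS17} reached quasipolynomial time, and Jurdzi\'nski and Lazi\'c~\cite{JL17} and Lehtinen~\cite{Leh18} soon found other ways of doing so.
Parys~\cite{Par19} then discovered that the classical recursion itself becomes quasipolynomial if each call only has to be right about small \emph{dominions}, the sets inside which a player can win without leaving.
Lehtinen, Schewe, and Wojtczak~\cite{LSW19} made his algorithm faster by reorganising it into three recursive calls, with half, full, and half precision.
The correctness and complexity of this three-call algorithm form the main theorem of the joint paper of the four authors~\cite[Theorem~3.3]{LPSW22}.

In this paper we give a simpler proof of that theorem.
Its difficulty lies in showing that the first two calls remove more than half of a given dominion, or at least enough of it for the third call to finish.
The proofs in~\cite{LSW19,LPSW22} build the removed part from three pieces: a union of small dominions, its attractor, and a dominion of the remaining game.
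They then combine strategies for the pieces.
Jurdzi\'nski and Morvan~\cite{JM20} obtain correctness from two structure theorems about attractor decompositions and embeddings of ordered trees.

Our observation is that the removed part need not be built at all.
Take a \emph{minimal} sub-dominion that the first call does not remove completely.
It is large, because otherwise the first call would have removed it.
By minimality, the opponent can return infinitely often to any of its surviving vertices, so none of them has the top priority, and the second call removes them all.
The argument never combines two strategies, and it needs neither positional strategies nor decompositions of the game.

We also shorten the analysis of the running time, replacing a recurrence and a binomial estimate by one use of Kraft's inequality, and we show that $\Oo(m)$ words of memory suffice.

The algorithm, the invariant in Lemma~\ref{lem:correct}, and the routine parts of its proof are those of~\cite{LPSW22}, and the halving of precision goes back to Parys~\cite{Par19}.
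We include these parts in full, so that determinacy is the only theorem we import.
What is new is Lemma~\ref{lem:minimal} and the way it is used.

\section{Preliminaries}

We keep the conventions of~\cite{LPSW22}.
A \emph{parity game} is played on a nonempty finite directed graph $(V,E)$ without self-loops, in which every vertex has a successor.
Each vertex $v$ is owned by Even or by Odd and has a \emph{priority} $\pi(v)\in\{1,\dots,d\}$.
We put $n=|V|$ and $m=|E|$, so that $2\leq n\leq m$.
The opponent of a player $\player$ is $\opp$, and logarithms are to base~$2$.

A \emph{play}, that is, an infinite path, is won by Even if the largest priority it visits infinitely often is even, and by Odd if it is odd.
A \emph{strategy} for $\player$ from $v$ chooses the next vertex after each finite path from $v$ to a vertex of $\player$.
A finite or infinite path from $v$ \emph{agrees} with the strategy if it follows these choices.
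The strategy is \emph{winning} if $\player$ wins all plays that agree with it.
The vertices from which $\player$ has such a strategy form the \emph{winning region} of $\player$.
By determinacy~\cite{Mar75}, the two winning regions partition $V$.

A \emph{subgame} is a set $G\subseteq V$, possibly empty, in which every vertex has a successor in $G$; we identify it with the game it induces.
A \emph{trap for $\player$ in $G$} is a subgame $X\subseteq G$ in which no vertex of $\player$ has a successor in $G\setminus X$.
A trap for $\player$ in such an $X$ is clearly also a trap for $\player$ in $G$.

For $S\subseteq G$, the \emph{attractor} $\atr_\player(S,G)$ consists of the vertices from which $\player$ can force a visit to $S$ in $G$.
The usual backward search, with one counter per vertex, computes it in time $\Oo(m)$.
Its complement $G\setminus\atr_\player(S,G)$ is the \emph{largest trap for $\player$ in $G$ that is disjoint from $S$}.
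Indeed, from outside the attractor $\player$ cannot step into it and $\opp$ need not, while in any trap disjoint from $S$ the player $\opp$ can avoid $S$ forever.

A set $D\subseteq G$ is a \emph{dominion of $\player$ in $G$} if from each of its vertices $\player$ has a winning strategy in $G$ that keeps the play inside $D$.
Such a set is a trap for $\opp$; as there are no self-loops, it cannot have exactly one vertex.

Let $\sigma$ be a winning strategy for $\player$ in $G$, and let $\rho$ be a finite path that agrees with $\sigma$.
We write $\reach(\sigma,\rho)$ for the set of last vertices of the finite paths $\rho'$ that agree with $\sigma$ and extend or equal $\rho$.
\emph{This set is a dominion of $\player$ in $G$}: from the last vertex of $\rho'$, the player moves as $\sigma$ would after $\rho'$.
The play then stays in the set, and $\player$ wins it because a finite prefix does not affect the winner.

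We need two lemmata.
The first collects standard facts about passing to a smaller game.

\begin{lem}\label{lem:restrict}
Let $G$ be a subgame and $D$ a dominion of $\player$ in $G$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item\label{r:trap} If $X$ is a trap for $\player$ in $G$, then $D\cap X$ is a dominion of $\player$ in $X$.
\item\label{r:sub} If $X$ is a subgame with $D\subseteq X\subseteq G$, then $D$ is a dominion of $\player$ in $X$.
\item\label{r:attr} If $S\subseteq G\setminus D$, then $D$ is a dominion of $\player$ in $G\setminus\atr_\opp(S,G)$.
\end{enumerate}
\end{lem}

\begin{proof}
For~\ref{r:trap} and~\ref{r:sub}, the strategies witnessing that $D$ is a dominion still work from $D\cap X$, since they never choose an edge out of $X$:
in~\ref{r:trap} the player has no such edge, and in~\ref{r:sub} the play stays in $D\subseteq X$.
In~\ref{r:attr}, $D$ is a trap for $\opp$ disjoint from $S$, so it lies in the largest such trap, and~\ref{r:sub} applies.
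\end{proof}

The second is the key to our proof.

\begin{lem}\label{lem:minimal}
Let $G$ be a subgame whose priorities are at most an even number $d$, and let $X$ be a trap for Odd in $G$.
Let $C$ be inclusion-minimal among the dominions of Odd in $G$ that intersect $X$.
Then no vertex of $C\cap X$ has priority $d$.
The same holds with Even in place of Odd when $d$ is odd.
\end{lem}

\begin{proof}
Let $u\in C\cap X$, and let $\sigma$ be a winning strategy for Odd from $u$ that keeps the play inside $C$.
Consider any finite path that agrees with $\sigma$ and ends in $u$.
As $X$ is a trap for Odd, we can add one edge to obtain a path $\rho$ that agrees with $\sigma$ and ends in $X$.
The dominion $\reach(\sigma,\rho)$ is contained in $C$ and intersects $X$, so it equals $C$.
In particular, $\rho$ can be continued back to $u$ in agreement with $\sigma$.

Repeating this gives a play that agrees with $\sigma$ and visits $u$ infinitely often.
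Odd wins this play, so $\pi(u)\neq d$.
The case of odd $d$ is symmetric.
\end{proof}

\section{The quasipolynomial-time recursion}

\subsection{The algorithm}

Algorithm~\ref{alg:main} is Algorithm~1 of~\cite{LPSW22}, with its two dual procedures written as one.
It takes a subgame $G$, an upper bound $d\geq0$ on the priorities in $G$, and integers $p,q\geq1$.
Here $\player$ is Even if $d$ is even, and Odd otherwise.
The aim is to keep the dominions of $\player$ with at most $p$ vertices and to remove those of $\opp$ with at most $q$ vertices.

\begin{algorithm}[H]
\caption{$\solve(G,d,p,q)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{if} $G=\emptyset$ or $q\leq 1$ \textbf{then return} $G$
\STATE $G_1:=\solve(G,d,p,\lfloor q/2\rfloor)$
\STATE $H:=G_1\setminus\atr_\player(\{v\in G_1\mid\pi(v)=d\},G_1)$
\STATE $W:=\solve(H,d-1,q,p)$
\STATE $G_2:=G_1\setminus\atr_\opp(W,G_1)$
\STATE $G_3:=\solve(G_2,d,p,\lfloor q/2\rfloor)$
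\STATE \textbf{return} $G_3$
\end{algorithmic}
\end{algorithm}

We refer to the second recursive call, in which the players swap roles, as the \emph{middle} call, and to the other two as \emph{outer} calls.
If $d=0$, then $G$ is empty and there are no recursive calls.

\subsection{Correctness}

\begin{lem}\label{lem:correct}
For $G,d,p,q$, and $\player$ as above, $\solve(G,d,p,q)$ terminates, and its result
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item\label{c:trap} is a trap for $\opp$ in $G$,
\item\label{c:keep} includes every dominion of $\player$ in $G$ with at most $p$ vertices, and
\item\label{c:remove} is disjoint from every dominion of $\opp$ in $G$ with at most $q$ vertices.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $d+p+q$, which is smaller in each recursive call.
By symmetry, let $d$ be even.
If the procedure returns in Line~1, all three claims hold, because a dominion with at most one vertex is empty.
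Assume that it does not.

\smallskip\noindent
\emph{Item~\ref{c:trap}.}
In the chain $G\supseteq G_1\supseteq G_2\supseteq G_3$, each set is a trap for Odd in the preceding one: $G_1$ and $G_3$ by induction, and $G_2$ as the complement of an attractor.
Hence all are traps for Odd in $G$.
Also, $H$ is a trap for Even in $G_1$, with priorities at most $d-1$, so all three calls have valid arguments.

\smallskip\noindent
\emph{Item~\ref{c:keep}.}
Let $D$ be a dominion of Even in $G$ with $|D|\leq p$.
By induction $D\subseteq G_1$.
So $D$ is a dominion in $G_1$ by Lemma~\ref{lem:restrict}\ref{r:sub}, and $D\cap H$ is one in $H$ by Lemma~\ref{lem:restrict}\ref{r:trap}.
Item~\ref{c:remove} for the middle call shows that $W\subseteq H$ is disjoint from $D$.
Thus $D$ is a dominion in $G_2$ by Lemma~\ref{lem:restrict}\ref{r:attr}, and $D\subseteq G_3$ by induction.

\smallskip\noindent
\emph{Item~\ref{c:remove}.}
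Let $D$ be a dominion of Odd in $G$ with $|D|\leq q$.
If $D$ is disjoint from $G_1$, there is nothing to prove.
Otherwise, choose $C\subseteq D$ minimal among the dominions of Odd in $G$ that intersect $G_1$.
Item~\ref{c:remove} for the first call gives $|C|>q/2$.

The set $C\cap G_1$ is a dominion of Odd in $G_1$ by Lemma~\ref{lem:restrict}\ref{r:trap}.
It has no vertex of priority $d$ by Lemma~\ref{lem:minimal}, so it is a dominion in $H$ by Lemma~\ref{lem:restrict}\ref{r:attr}.
As its size is at most $q$, Item~\ref{c:keep} for the middle call puts it inside $W$.
Hence $C$ is disjoint from $G_2$.

It follows that $|D\cap G_2|\leq|D|-|C|<q/2$.
By Lemma~\ref{lem:restrict}\ref{r:trap}, $D\cap G_2$ is a dominion of Odd in $G_2$, so Item~\ref{c:remove} for the third call gives $D\cap G_3=\emptyset$.
\end{proof}

If a player has a winning strategy $\sigma$ from $v$ in the whole game, then $v$ lies in the dominion $\reach(\sigma,v)$, which has at most $n$ vertices.
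So the result of $\solve(V,d,n,n)$ includes the winning region of $\player$ and is disjoint from that of $\opp$.
By determinacy, this result and its complement are exactly the two winning regions.

\begin{rem}
For $X=G$, Lemma~\ref{lem:minimal} says that a nonempty dominion of Odd includes a nonempty one without priority $d$.
This is the known fact behind the original proof~\cite[Lemma~2.3]{LPSW22}, where it is also derived by prolonging paths that agree with a fixed strategy.
Applying that fact to $D\cap G_1$ does not suffice: it yields a dominion of the game $G_1$, whereas the guarantee of the first call concerns dominions of $G$.
The three-piece construction of~\cite{LPSW22} serves to bridge this gap.
We avoid the gap by minimising in $G$ and asking only that the part inside $G_1$ be free of priority $d$.
\end{rem}

\subsection{Analysis}

The calls made by $\solve(V,d,n,n)$ form a tree in which every inner node has three children.
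Put $\ell=2\log n$.
A branch contains at most $d$ middle calls, since each lowers the bound on the priorities.
It contains at most $\ell$ outer calls, since the product $pq$ starts at $n^2$, stays at least $1$, is unchanged by middle calls, and is at least halved by outer calls.

We count the leaves as in the usual proof of Kraft's inequality.
Walk down from the root at random, entering the middle child with probability $x=\frac{d}{d+\ell}$ and each outer child with probability $y=\frac{\ell}{2(d+\ell)}$.
Every leaf is reached with probability at least $x^dy^\ell$, so the number of leaves is at most
\begin{equation}\label{eq:leaves}
x^{-d}y^{-\ell}
=\Bigl(1+\frac{\ell}{d}\Bigr)^{d}\,2^\ell\Bigl(1+\frac{d}{\ell}\Bigr)^{\ell}
\leq(2e)^\ell\Bigl(1+\frac{d}{\ell}\Bigr)^{\ell}
=n^{2\log(2e)+2\log\left(1+\frac{d}{2\log n}\right)}.
\end{equation}
Here $2\log(2e)<4.89$.
There are fewer inner nodes than leaves, and the work at each node takes time $\Oo(m)$.

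We measure memory in words of $\Oo(\log(n+d))$ bits.
The argument in~\cite{LPSW22} takes the recursion depth to be $\Oo(\log n)$, but middle calls can add up to $d$ further levels, so we store the suspended calls with a little care.
A call waiting for an outer call has no further use for its current sets.
We record only its depth, its numerical parameters, and the line it has reached; there are at most $\ell$ such records.
A call waiting for its middle call needs only its set $G_1$, since its numerical parameters can be read off from those of the middle call.
These sets $G_1$ are nested.
It therefore suffices to store how many there are and, for each vertex, how many contain it.
(Jurdzi\'nski and Morvan~\cite{JM20} save space similarly in a symbolic setting.)
Pushing or popping a set takes time $\Oo(n)$.
The running call needs $\Oo(n)$ further words, and the graph with its predecessor lists needs $\Oo(m)$.

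We have proved the theorem of Lehtinen, Parys, Schewe, and Wojtczak.

\begin{thm}\label{thm:main}
Given a parity game with $n$ vertices, $m$ edges, no self-loops, and priorities in $\{1,\dots,d\}$, the call $\solve(V,d,n,n)$ of Algorithm~\ref{alg:main} determines both winning regions.
It can be implemented to run in time
\[
\Oo\Bigl(m\cdot n^{4.9+2\log\left(1+\frac{d}{2\log n}\right)}\Bigr)
\]
using $\Oo(m)$ words of memory, and so within the bound $\Oo(m+n\log n)$.
\end{thm}

The other forms of the time bound given in~\cite{LPSW22} follow from~\eqref{eq:leaves}:
\begin{itemize}[nosep]
\item For $d=\Oo(\log n)$ the time is polynomial, and for $d=o(\log n)$ it is $\Oo(m\cdot n^{4.9})$.
\item For $d=\Omega(\log n)$ it is $n^{\Oo(\log(1+\frac{d}{\log n}))}$, and for $d=\omega(\log n)$ it is $\Oo\bigl(m\cdot n^{2.9+2\log\frac{d}{\log n}}\bigr)$.
\item Since $(1+d/\ell)^\ell\leq e^d$, it is always $\Oo(e^d\cdot m\cdot n^{4.9})$, a fixed-parameter bound in $d$.
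\end{itemize}

\section{Conclusion}

The three-call recursion is correct for a simple reason: a minimal dominion that partly survives the first call is large, and does not survive the second.
Minimal dominions play here the part that bottom strongly connected components often play in arguments about positional strategies.

Other recursive schemes call for different arguments.
Parys's original algorithm~\cite{Par19}, which is also treated in~\cite{LPSW22}, repeats its half-precision calls until one of them returns the empty set.
Its proof relies on that stopping condition, and its time bound is the weaker $n^{\Oo(\log n)}$.
The structure theorems of Jurdzi\'nski and Morvan~\cite{JM20} cover recursions guided by arbitrary universal trees, a generality that we have not pursued.

Finally, recent preprints report polynomial-time algorithms for parity games by quite different and much longer methods.
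For instance, Comin~\cite{Com26}, building on work of OpenAI and of Hajiaghayi and Mittal, states a bound of $\Oo(m+n^{40}(d+1))$ arithmetic operations.
Such bounds are asymptotically better when there are many priorities.
They do not imply Theorem~\ref{thm:main}, which gives linear memory and, for games with few priorities, a far smaller exponent.

\end{document}
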